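\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\tight}{\mathit{tight}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cpl}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lang}{\mathcal{L}}

\title{A Short Proof of Upper Bounds for Complementing Emerson-Lei Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the upper bounds of Havlena, Leng\'al,
and \v{S}mahl\'ikov\'a for complementing generalized Rabin and Emerson-Lei
automata. For $k,\ell\geq 1$, a generalized Rabin automaton with $n$ states and
$k$ pairs, each with at most $\ell$ Inf atoms, is complemented into a generalized
B\"uchi automaton with $k$ colours and at most $3\ell^{nk}\tight(n+1)^k$ states.
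Here $\tight(n)$ is the number of tight rankings of $n$ elements. We delete the
Fin edges from the run DAG and rank what remains in the classical way. The
resulting level rankings need not be tight, but each of them, together with its
breakpoint, is encoded by a tight ranking with one more element. This makes the
modular framework and the counting case analyses of the original proof
unnecessary. The bounds for Fin-free and for general Emerson-Lei conditions
follow by rewriting the condition.
\end{abstract}

\section{Introduction}

Complementing an $\omega$-automaton is the expensive step in testing language
inclusion and in deciding logics over infinite words. For B\"uchi automata (BAs)
with $n$ states, its worst-case cost lies between $\Omega(\tight(n-1))$ and
$O(\tight(n+1))$ states~\cite{Yan08,Schewe09}. The number $\tight(n)$ of
\emph{tight rankings} is roughly $(0.76n)^n$, in the sense that
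$\tight(n)^{1/n}/n$ tends to a constant close to $0.76$.

Havlena, Leng\'al, and \v{S}mahl\'ikov\'a~\cite{HLS24} extended the upper bound
to transition-based Emerson-Lei automata (TELAs), which accept by a Boolean
combination of $\Inf$ and $\Fin$ atoms. Their main theorem
\cite[Section~5.4]{HLS24} complements a generalized Rabin automaton with $k$
pairs, each with at most $\ell$ $\Inf$ atoms, into a generalized B\"uchi
automaton (GBA) with $k$ colours and $O(\ell^{nk}\tight(n+1)^k)$ states. This
bound and its consequence for general TELAs are listed as the best known ones
in~\cite{AHLLM26}.

Their proof has three layers. First, $\Fin$-free conditions are handled by
attaching a model of the dual condition to every ranked state. Second, a modular
framework adds a $\Fin$ atom. It runs a subprocedure over relaxed run DAGs,
repeatedly re-samples the runs given to it, and switches it between an active
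and a tracking mode. Third, the framework is instantiated, and the macrostates
are counted by an analysis of eight cases. We replace these layers by one
construction and prove the theorem with an explicit constant.

\begin{theorem}\label{thm:main}
Let $k,\ell\geq 1$, and let $\A$ be a generalized Rabin automaton with $n$
states and $k$ pairs, each with at most $\ell$ $\Inf$ atoms. Then
$\Sigma^\omega\setminus\lang(\A)$ is accepted by a GBA with $k$ colours and at
most $3\,\ell^{nk}\,\tight(n+1)^k$ states.
\end{theorem}

\noindent The simplification comes from three observations.
\begin{enumerate}
\item A $\Fin$ atom needs no mechanism of its own. We delete its edges from the
  run DAG and keep all vertices. The ranking argument of Kupferman and Vardi
  applies to the remaining graph, because it never needs a vertex to be
  reachable from the first level (Section~\ref{sec:labelling}).
\item After the deletion, a level may have $m+1$ even ranks but only $m$ odd
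  ones, so it need not be tight. The breakpoint, together with one new element,
  can serve as the missing odd rank. This gives the quantity $\tight(n+1)$ by a
  direct injection (Lemma~\ref{lem:star}).
\item Models need not be attached to states. It is enough to guess one $\Inf$
  atom for each odd rank, once, and a $\Fin$-free condition is a generalized
  B\"uchi condition on the same automaton (Section~\ref{sec:classes}).
\end{enumerate}

The parts of the construction are classical, and Section~\ref{sec:related} says
where each comes from. What we add is their combination and the count in the
second item. The only outside result used in the proof of Theorem~\ref{thm:main}
is K\"onig's lemma. We bypass the modular framework of~\cite{HLS24} and do not
reprove its statements about arbitrary subprocedures.

The bounds in~\cite{HLS24} are derived in terms of $\tight$ and then rewritten
using $\tight(n)\approx(0.76n)^n$. We take the form with $\tight$ as the exact
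statement. For $\ell\geq2$ and for general TELAs, we also verify the rewritten
forms with $0.76$ read literally. For $\ell=1$, it remains a rounded value.

\section{Preliminaries}

We write $\omega=\{0,1,\ldots\}$ and $[\ell]=\{1,\ldots,\ell\}$. A \emph{word}
is a sequence $w=w_0w_1\ldots\in\Sigma^\omega$ over a finite alphabet $\Sigma$.

\subsection{Emerson-Lei Automata}

A \emph{TELA} $\A=(Q,\delta,I,\Gamma,\mathsf{col},\Acc)$ has a set $Q$ of
$n\geq1$ states, transitions $\delta\subseteq Q\times\Sigma\times Q$, initial
states $I\subseteq Q$, a finite set $\Gamma$ of colours, and a colouring
$\mathsf{col}\colon\delta\to2^\Gamma$. The condition $\Acc$ is built by $\land$
and $\lor$ from true, false, and atoms $\Inf(\gamma)$ and $\Fin(\gamma)$ with
$\gamma\in\Gamma$. A set $C\subseteq\Gamma$ satisfies $\Inf(\gamma)$ if
$\gamma\in C$, and $\Fin(\gamma)$ otherwise.

A \emph{run} on $w$ is a sequence $q_0q_1\ldots$ with $q_0\in I$ and
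$(q_t,w_t,q_{t+1})\in\delta$ for all $t$. It satisfies a condition if the set of
colours it sees infinitely often does. The language $\lang(\A)$ consists of the
words with a run satisfying $\Acc$.

For $X\subseteq\delta$ and $S\subseteq Q$, let
$X(S,a)=\{q'\mid(q,a,q')\in X\text{ for some }q\in S\}$. Since $X$ can be given
a colour of its own, we also write $\Inf(X)$ and $\Fin(X)$. A \emph{pair} is a
condition
\begin{equation}\label{eq:pair}
  \Fin(B)\land\Inf(G_1)\land\dots\land\Inf(G_\ell).
\end{equation}
A pair with fewer $\Inf$ atoms, or none, can be padded with copies of
$\Inf(\delta)$. A \emph{generalized Rabin} condition is a disjunction of pairs,
and it is a \emph{Rabin} condition if $\ell=1$ in each pair. A \emph{GBA} has
the condition $\bigwedge_{\gamma\in\Gamma}\Inf(\gamma)$, and a \emph{BA} is a
GBA with one colour.

\subsection{Run DAGs and Tight Rankings}

Given $w$, let $S_0=I$ and $S_{t+1}=\delta(S_t,w_t)$. The \emph{run DAG} has the
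vertices $(q,t)$ with $q\in S_t$, and $t$ is the \emph{level} of $(q,t)$. There
is an edge from $(q,t)$ to $(q',t+1)$ whenever $(q,w_t,q')\in\delta$. It is an
\emph{$X$-edge} if this transition belongs to $X$. Paths may start at any level.

A function from a finite nonempty set to $\omega$ is a \emph{tight ranking} if
its maximum is odd and it takes every smaller odd value too. The number of tight
rankings of an $n$-element set is $\tight(n)$.

\section{Complementation of Generalized Rabin Automata}

Let $\A$ be as in Theorem~\ref{thm:main}, with every pair padded to exactly
$\ell$ $\Inf$ atoms. We first consider a single pair~\eqref{eq:pair} and put
$\Delta=\delta\setminus B$.

\subsection{Run DAG Labelling}\label{sec:labelling}

Let $\D_w$ be the run DAG over $w$ with all $B$-edges deleted and all vertices
kept. Call an infinite path \emph{good} if it has infinitely many $G_d$-edges
for every $d\in[\ell]$.

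\begin{lemma}\label{lem:delete}
Some run on $w$ satisfies the pair iff $\D_w$ has a good path.
\end{lemma}

\begin{proof}
A run satisfying the pair has a suffix that avoids $B$, and this suffix is a
good path. Conversely, a good path starts at a vertex $(q,t)$ with $q\in S_t$.
Prepending $t$ transitions that lead from $I$ to $q$ over $w_0\ldots w_{t-1}$
gives a run satisfying the pair. \qed
\end{proof}

\begin{lemma}\label{lem:rank}
If $\D_w$ has no good path, then there are $m\geq0$, a tuple
$c=(c_0,\ldots,c_{m-1})\in[\ell]^m$, and an assignment of ranks from
$\{0,\ldots,2m\}$ to the vertices of $\D_w$ such that:
\begin{enumerate}
\item[\textup{(R1)}] the rank does not increase along any edge, and no
  $G_{c_j}$-edge joins two vertices of rank $2j+1$;
\item[\textup{(R2)}] no infinite path has a constant even rank;
\item[\textup{(R3)}] for every $j<m$, some infinite path has constant rank
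  $2j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Initially no vertex is ranked. For $j=0,1,\ldots$, perform two steps.

\emph{Even step.} Let $U$ be the set of vertices that start an infinite path of
unranked vertices. Give rank $2j$ to all unranked vertices outside $U$. If
$U=\emptyset$, stop with $m=j$.

\emph{Odd step.} Choose $v\in U$ and $c_j\in[\ell]$ such that no path from $v$
inside $U$ contains a $G_{c_j}$-edge. Such a choice exists, since otherwise we
could walk inside $U$ to a $G_1$-edge, then to a $G_2$-edge, and so on
cyclically, and obtain a good path. Give rank $2j+1$ to all vertices reachable
from $v$ inside $U$, including $v$.

The infinite path witnessing $v\in U$ lies inside $U$, so all its vertices get
rank $2j+1$. This gives (R3). These paths are disjoint for different $j$, and
each meets all but finitely many levels. A level has at most $n$ vertices, so
the process stops after at most $n$ odd steps, and then every vertex is ranked.

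An infinite path of rank $2j$ would have been in $U$ in the even step that
ranked it, which proves (R2). Whenever a vertex is ranked, its unranked
successors receive the same rank. Together with the choice of $c_j$, this
gives~(R1). \qed
\end{proof}

\begin{example}
Take one letter, an initial state $p$ with a loop in $B$, a transition from $p$
to $q$ in $G_1$, and a loop on $q$ in neither set. The procedure gives every
vertex $(q,t)$ rank~$1$ if it chooses $v=(q,1)$, and then every vertex $(p,t)$
rank~$2$. No level is tight. The construction below therefore allows the even
rank $2m$ to occur forever.
\end{example}

\subsection{Complement Construction}

The complement guesses the ranks level by level. It checks (R1) on each
transition, and it checks (R2) with a breakpoint, one even rank at a time.
Property (R3) serves only to keep the number of states small.

A \emph{monitor} over $S\subseteq Q$ is a tuple $(c,f,i,O)$ where, for some
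$m\geq0$,
\begin{itemize}
\item $c=(c_0,\ldots,c_{m-1})\in[\ell]^m$,
\item $f\colon S\to\{0,\ldots,2m\}$ takes every odd value below $2m$, and
\item $i\in\{0,2,\ldots,2m\}$ and $O\subseteq f^{-1}(i)$.
\end{itemize}
We call $O$ the \emph{breakpoint} and write $\M(S)$ for the set of monitors over
$S$. A monitor $(c',f',i',O')$ over $\delta(S,a)$ is an \emph{$a$-successor} of
$(c,f,i,O)$ for the pair if $c'=c$ and the following two rules hold.
\begin{enumerate}
\item[(S1)] For every $(q,a,q')\in\Delta$ with $q\in S$, we have
  $f'(q')\leq f(q)$. The inequality is strict if $f(q)=2j+1$ and
  $(q,a,q')\in G_{c_j}$.
\item[(S2)] If $O\neq\emptyset$, then $i'=i$ and
  $O'=\Delta(O,a)\cap f'^{-1}(i)$. If $O=\emptyset$, then
  $i'=(i+2)\bmod(2m+2)$ and $O'=f'^{-1}(i')$.
\end{enumerate}
The domain follows $\delta$, while the rules mention only $\Delta$. This is the
whole treatment of the $\Fin$ atom.

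A \emph{trace} over $w$ from level $t_0$ is a sequence of monitors
$M_t=(c,f_t,i_t,O_t)\in\M(S_t)$, $t\geq t_0$, in which each $M_{t+1}$ is a
$w_t$-successor of $M_t$. It is \emph{successful} if $O_t=\emptyset$ for
infinitely many $t$.

\begin{lemma}\label{lem:trace}
If $\D_w$ has a good path, then no trace over $w$ is successful. Otherwise,
there is a successful trace over $w$ from every sufficiently large level.
\end{lemma}

\begin{proof}
Suppose that there are both a successful trace and a good path, with vertices
$(q_t,t)$. By (S1), $f_t(q_t)$ is eventually equal to a constant $z$. If
$z=2j+1$, a later $G_{c_j}$-edge of the path would lower it, so $z$ is even. As
the trace is successful, $i_t$ cycles through all even ranks forever. Hence
$O_{t-1}=\emptyset$ and $i_t=z$ for some $t$ after the rank of the path has
stabilized. By (S2) and induction, $i_s=z$ and $q_s\in O_s$ for all $s\geq t$.
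So the breakpoint is never empty again, a contradiction.

Now suppose that there is no good path. Take $c$ and the ranks from
Lemma~\ref{lem:rank}, and let $f_t(q)$ be the rank of $(q,t)$. Let $t_0$ be any
level by which the $m$ paths of (R3) have started. Then $f_t$ takes every odd
value below $2m$ for all $t\geq t_0$. Put $i_{t_0}=0$ and $O_{t_0}=\emptyset$,
and define the later $i_t$ and $O_t$ by (S2). Since (R1) implies (S1), we obtain
a trace. If it were not successful, then from some level on, $O_t$ would be
nonempty, $i_t$ would be constant, and $O_{t+1}\subseteq\Delta(O_t,w_t)$.
K\"onig's lemma would give an infinite path of $\D_w$ through the sets
$O_t\times\{t\}$, contradicting~(R2). \qed
\end{proof}

We now run one monitor for each of the $k$ pairs. The GBA $\Cpl$, with colours
$1,\ldots,k$, is defined as follows.
\begin{itemize}
\item Its states are the sets $S\subseteq Q$ and the tuples $(S,M_1,\ldots,M_k)$
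  with $S\subseteq Q$ and $M_1,\ldots,M_k\in\M(S)$. The initial state is $I$.
\item On a letter $a$, with $S'=\delta(S,a)$, the state $S$ moves to $S'$ or to
  any state $(S',M'_1,\ldots,M'_k)$.
\item On $a$, the state $(S,M_1,\ldots,M_k)$ moves to $(S',M'_1,\ldots,M'_k)$
  if, for every $h\in[k]$, $M'_h$ is an $a$-successor of $M_h$ for the $h$-th
  pair.
\item A transition has colour $h$ iff its source is a tuple in which $M_h$ has
  an empty breakpoint.
\end{itemize}

\begin{theorem}\label{thm:correct}
$\lang(\Cpl)=\Sigma^\omega\setminus\lang(\A)$.
\end{theorem}

\begin{proof}
By construction, $\Cpl$ accepts $w$ iff there is a level $t_0\geq1$ from which
each of the $k$ pairs has a successful trace. By Lemmas~\ref{lem:trace}
and~\ref{lem:delete}, this holds iff no run of $\A$ on $w$ satisfies any of the
pairs. \qed
\end{proof}

\subsection{State Complexity}

Fix an element $*\notin Q$. For $S\subseteq Q$, let $\T(S)$ be the set of all
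$(c,g)$ such that, for some $m\geq0$, we have $c\in[\ell]^m$ and $g$ is a tight
ranking of $S\cup\{*\}$ with maximum $2m+1$. Put $N=|\T(Q)|$. Then
\begin{equation}\label{eq:N}
  2^n\leq N\leq\ell^n\,\tight(n+1).
\end{equation}
The lower bound counts the rankings with $g(*)=1$ and $g(Q)\subseteq\{0,1\}$.
The upper bound holds because $g$ takes $m+1$ odd values, so $m\leq n$.

\begin{lemma}\label{lem:star}
$|\M(S)|\leq|\T(S)|$ for every $S\subseteq Q$.
\end{lemma}

\begin{proof}
Given a monitor $(c,f,i,O)$, insert $O\cup\{*\}$ as a new odd rank:
\[
  g(x)=\begin{cases}
    i+1    & \text{if } x\in O\cup\{*\},\\
    f(x)+2 & \text{if } x\in S \text{ and } f(x) \text{ is odd and greater than } i,\\
    f(x)   & \text{otherwise.}
  \end{cases}
\]
The odd values of $g$ are exactly $1,3,\ldots,2m+1$, and its even values are at
most $2m$. Hence $(c,g)\in\T(S)$. From $g$ we recover $i=g(*)-1$ and
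$O=g^{-1}(i+1)\setminus\{*\}$. We then recover $f$, which equals $i$ on $O$, by
lowering the odd values above $i+1$ by two. So the map is injective. \qed
\end{proof}

\begin{theorem}\label{thm:size}
$\Cpl$ has at most $3N^k$ states.
\end{theorem}

\begin{proof}
For $S\neq Q$ and $(c,g)\in\T(S)$, give all of $Q\setminus S$ the new highest
rank $\max g+2$ and append $1$ to $c$. The result lies in $\T(Q)$, and it
determines $S$, $c$, and $g$. Hence $\sum_{S\neq Q}|\T(S)|\leq N$. By
Lemma~\ref{lem:star}, each $|\M(S)|$ is at most $N$, and their sum over all
$S\subseteq Q$ is at most $2N$. The number of states is therefore
\[
  2^n+\sum_{S\subseteq Q}|\M(S)|^k\;\leq\;N+2N\cdot N^{k-1}\;\leq\;3N^k ,
\]
as claimed. \qed
\end{proof}

Theorems~\ref{thm:correct} and~\ref{thm:size}, together with~\eqref{eq:N},
complete the proof of Theorem~\ref{thm:main}.

\section{Complementation of TELAs and their Subclasses}\label{sec:classes}

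The other classes need no further construction. We only rewrite the acceptance
condition, using the equivalence of $\Fin(X)\land\Fin(Y)$ and $\Fin(X\cup Y)$.

\subsection{Rabin and Parity Automata}

\begin{corollary}
A Rabin automaton with $n$ states and $k\geq1$ pairs has a complement GBA with
$k$ colours and at most $3\,\tight(n+1)^k$ states. The same holds for a min-odd
parity automaton with colours $0,\ldots,2k-1$.
\end{corollary}

\begin{proof}
Take $\ell=1$ in Theorem~\ref{thm:main}. The parity condition is the
disjunction, over $j<k$, of the Rabin pairs
$\Fin(0)\land\Fin(2)\land\dots\land\Fin(2j)\land\Inf(2j+1)$. \qed
\end{proof}

\subsection{Inf-TELAs}

An \emph{Inf-TELA} is a TELA whose condition has no $\Fin$ atom. Call
$K\subseteq\Gamma$ \emph{blocking} if $\Gamma\setminus K$ does not satisfy
$\Acc$. The inclusion-minimal blocking sets are the minimal models of the dual
formula $\overline{\Acc}$ used in~\cite[Section~3]{HLS24}. For a GBA, they are
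the singletons.

\begin{corollary}
An Inf-TELA with $n$ states and $\ell\geq1$ minimal blocking sets has a
complement BA with at most $3\,\ell^n\,\tight(n+1)$ states. In particular, this
holds for a GBA with $\ell$ colours.
\end{corollary}

\begin{proof}
Let $K_1,\ldots,K_\ell$ be these sets, and let $G_d$ consist of the transitions
with a colour in $K_d$. A run violates $\Acc$ iff the colours it sees only
finitely often form a blocking set. As $\Acc$ is monotone, this happens iff they
include some $K_d$. So $\Acc$ is equivalent to the pair~\eqref{eq:pair} with
$B=\emptyset$, and Theorem~\ref{thm:main} applies with $k=1$. \qed
\end{proof}

\subsection{Generalized Rabin Automata}

For $\ell\geq2$, estimating $N$ directly gives a bound below the closed form
$O(n^k(0.76\ell n)^{nk})$ of~\cite{HLS24}. Nothing else in this paper depends on
this estimate.

\begin{corollary}
There is an absolute constant $n_0$ such that, for all $n\geq n_0$, $k\geq1$,
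and $\ell\geq2$, the automaton $\Cpl$ has at most $(0.62\,\ell n)^{nk}$ states.
\end{corollary}

\begin{proof}
A tight ranking with maximum $2m+1$ has $m+1$ possibly empty classes and $m+1$
nonempty ones. So $N/(n+1)!$ is the coefficient of $x^{n+1}$ in
$\sum_{m\geq0}\ell^m(e^x(e^x-1))^{m+1}$, a series with nonnegative coefficients.
Evaluate it at $x=0.6/\ell\leq0.3$. Since $(e^{2x}-e^x)/x$ is increasing for
$x>0$, we have $\ell(e^{2x}-e^x)\leq2(e^{0.6}-e^{0.3})<0.95$. Thus
\[
  N\leq\frac{(n+1)!}{\ell\,x^{n+1}}\sum_{m\geq0}0.95^{m+1}
   \leq32\,(n+1)!\,(\ell/0.6)^n .
\]
As $1/(0.6e)<0.62$, Stirling's formula gives $3N\leq(0.62\,\ell n)^n$ for all
$n$ beyond a threshold independent of $\ell$. Finally, $3N^k\leq(3N)^k$. \qed
\end{proof}

\subsection{General TELAs}

\begin{corollary}
A TELA with $n$ states and $k\geq1$ colours has a complement GBA with $2^{k-1}$
colours and at most $3\,(k^n\,\tight(n+1))^{2^{k-1}}$ states. This number is in
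$O(n^{2^k}(0.76nk)^{n2^k})$.
\end{corollary}

\begin{proof}
Fix a colour $\gamma$. There are $2^{k-1}$ ways to choose $\Inf$ or $\Fin$ for
each of the other colours. Under each choice, $\Acc$ reduces to true, false,
$\Inf(\gamma)$, or $\Fin(\gamma)$, where false can be written as $\Fin(\delta)$.
The conjunction of the choice and the reduced condition is a pair with at most
$k$ $\Inf$ atoms, and $\Acc$ is equivalent to the disjunction of these pairs.
Theorem~\ref{thm:main} gives the first claim. The second follows because
\[
  k^n\,\tight(n+1)\leq k^n(2n+2)^{n+1}\leq(0.76nk)^{2n}
\]
for all but finitely many $(n,k)$. \qed
\end{proof}

The statement in~\cite[Section~5.5]{HLS24} has $2^k$ in place of $2^{k-1}$. The
saving comes only from the shorter disjunctive normal form.

\section{Related Work}\label{sec:related}

The bounds reproved here are due to Havlena, Leng\'al, and
\v{S}mahl\'ikov\'a~\cite{HLS24}, and our reductions of parity and general
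conditions to pairs follow theirs. Smaller complements for the structurally
restricted elevator automata are given in~\cite{AHLLM26}. Lower bounds appear
in~\cite{Yan08} for BAs and GBAs, in~\cite{CZL09} for Rabin automata, and
in~\cite{SV89} for Emerson-Lei automata.

The alternation of even and odd steps in Lemma~\ref{lem:rank} is the argument of
Kupferman and Vardi~\cite{KV01}. They also introduced the index that says which
$\Inf$ set an odd rank avoids~\cite{KV05a}; see the account in
\cite[Procedure~3]{CZ11}. The idea of ranking each Rabin pair separately, with
the $\Fin$ part removed from the DAG, goes back to their construction
in~\cite{KV05b}, which has $O(k\,3^n(2n+1)^{nk})$ states. Our proof shows that
this direct approach already reaches the sharper bounds of~\cite{HLS24}.

Breakpoints come from Miyano and Hayashi~\cite{MH84}. Tight rankings and the
initial subset phase come from Friedgut, Kupferman, and Vardi~\cite{FKV06}.
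Rule~(S2), and the reasoning about it in Lemma~\ref{lem:trace}, are due to
Schewe~\cite{Schewe09}. His count also encodes the breakpoint as an extra value
of the ranking, but it fixes $i$ and splits the encodings into groups, as
does~\cite{HLS24}. In Lemma~\ref{lem:star}, the element $*$ records $i$ and
keeps the extra class nonempty, so no groups are needed.

Schewe and Varghese gave tight complementation constructions for
GBAs~\cite{SV12} and for parity automata~\cite{SV14}, and the latter cover a
single Rabin pair. As far as we know, storing one index per odd rank of a tight
ranking, instead of one per state, is due to them. We claim no new bound for
these two classes.

\end{document}
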